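# The Generalized Bellman Equation Saves At Most Three States Or Unboundedly Many, With Application To Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-stage optimization problem with a non-additive cost can be solved by augmenting the state until Bellman's equation applies. If the cost is monotonically backward separable, the Generalized Bellman Equation (GBE) of Jones and Peet solves it with no augmentation. We determine how far apart the two methods can be. Suppose the cost is generated by a continuous, strictly monotone map that can both raise and lower the cost-to-go. Then the minimal augmented state has dimension one, two or three, or else its dimension grows at least linearly in time. Up to a change of scale, the bounded cases are exactly the discounted additive, affine and linear fractional recursions. No differentiability is assumed. We then treat arbitrary time-invariant analytic costs. If the GBE applies with $r$ auxiliary variables, the minimal augmented state has dimension either at most $r+3$, which is sharp, or at least $t$ at every time $t$. As an application we bound from below the memory of near-optimal controllers under noise.

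## 1 Introduction

Consider a Multi-Stage Optimization Problem (MSOP)

$$\min J(a_0,\dots,a_{T-1})\quad\text{subject to}\quad a_t=(x(t),u(t))\in A,\quad x(t+1)=f(x(t),u(t),t),\quad x(0)=x_0 .$$

When $J$ is not a sum of stage costs, there are two general ways to recover Dynamic Programming (DP). State augmentation [2] evaluates $J$ forward in time,

$$m_{t+1}=\psi_t(a_t,m_t),\qquad J=\psi_T(m_T),\tag{1}$$

and applies Bellman's equation to the state $(x,m)$. The Generalized Bellman Equation (GBE) of Jones and Peet [1] applies to monotonically backward separable costs, such as

$$J=\phi(a_0,\phi(a_1,\dots\phi(a_{T-1},z_0)\dots)),\tag{2}$$

where $\phi$ is increasing in its last argument. It reads $V(x,t)=\inf_u\phi\big((x,u),V(f(x,u,t),t+1)\big)$ and uses the state $x$ alone.

The work in discretized DP is exponential in the state dimension, so the advantage of the GBE is measured by the dimension of $m$. In [1, Sec. 4] the methods are compared on a nested square root, using a representation (1) that stores the whole history. That comparison leaves open whether a better representation exists. Likewise, [2] singles out the costs for which the dimension of $m$ is independent of the horizon, and notes the lack of a way to recognize them. We ask which backward separable costs have this property, and which dimensions occur.

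Let $d_t$ be the dimension of the minimal augmented state at time $t$ (Defn. 2). Theorem 12 treats continuous, strictly monotone maps $\phi$ that can both raise and lower the cost-to-go. It shows that $d_t$ grows at least linearly unless, in a suitable scale $y=\rho(z)$, the recursion has one of the following forms.

| Recursion | $\max_t d_t$ |
|---|---|
| $y\mapsto c(a)+\beta y$ | $1$ |
| $y\mapsto c(a)+\beta(a)y$ | at most $2$ |
| $y\mapsto \dfrac{c_1(a)y+c_2(a)}{c_3(a)y+c_4(a)}$ | at most $3$ |

Theorem 15 extends the bound to analytic costs that need not be backward separable. If the GBE applies after adding $r$ variables, then $d_t\le r+3$ for all $t$ or $d_t\ge t$ for all $t$. Section 5 shows that, under noise, all but at most two of the $d_t$ dimensions can be necessary for any controller, however it is computed.

State augmentation for non-cumulative objectives is also used in reinforcement learning. Nägele et al. [3] give conditions for the added state to have constant size, and Tang et al. [4] develop backward recursions. Identifying histories that have the same future costs is Nerode's construction from realization theory; see [7], and [5] for a recent version for recursive preferences. Xu [6] shows that, for linear weighted criteria, the minimal dimension of an autonomous backward state is a Hankel rank. To our knowledge, neither the classification nor the bound $r+3$ has appeared before. The first two rows of the table are familiar from axiomatic utility theory [9, 10] and from the associativity equation [11].

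The number three comes from Lie's classification of group actions on a line, which also explains the special role of the Riccati equation in the Lie–Scheffers theory of superposition. To reach Lie's theorem without differentiability, we adapt the idea of Gleason and Palais [12] that a compact set of maximal dimension in a group absorbs all short paths (see also [13]). We then apply Goldbring's solution of Hilbert's fifth problem for local groups [15]. A related classification, for groups of circle homeomorphisms, is due to Giblin and Markovic [14]. These results do not apply directly. Our maps need not be onto, and we only have information about their forward compositions. Rank stabilization arguments like the one in Section 4 are standard in nonlinear control [7, 8].

## 2 Time-Invariant Costs And Their Minimal Augmented State

Throughout, $A\subset\mathbb R^\ell$ is compact and convex with nonempty interior. We write $A^*$ for the set of finite words over $A$, including the empty word, and $pw$ for concatenation. As in [1, 2], a representation of a cost must hold for all sequences of stages, so it does not depend on the dynamics.

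**Definition 1.** A function $J:A^*\to\mathbb R$, continuous on each $A^T$, is a **time-invariant cost** if there are an idle stage $e\in A$ and a continuous strictly increasing function $g$ such that

$$J(we)=J(w),\qquad J(ew)=g(J(w))\qquad\text{for all }w\in A^*.\tag{3}$$

Thus idling at the end is free, and delaying the start does not change the ranking of plans. By the first identity, finitely many words can always be padded to a common length.

**Definition 2.** The **residual cost** of a history $p\in A^t$ is the function $J_p(w)=J(pw)$ on $A^*$. The **minimal augmented state space** is $S_t=\{J_p:p\in A^t\}$, with the topology of uniform convergence on each $A^n$. Its covering dimension is denoted by $d_t\in\{0,1,\dots,\infty\}$.

The space $S_t$ is compact and metrizable. The continuous update $(a,J_p)\mapsto J_{pa}$, followed at the end by evaluation at the empty word, is a representation (1) with $m_t\in S_t$. We have $d_0=0$. Moreover $d_t\le d_{t+1}$, since $J_p\mapsto g\circ J_p=J_{ep}$ embeds $S_t$ in $S_{t+1}$.

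We use the following classical facts [17, 18], in which $X$ is a compact metric space.

- **(D1)** In a metric space, a countable union of compact sets of dimension at most $k$ has dimension at most $k$. Also $\dim(X\times\mathbb R^2)\le\dim X+2$.
- **(D2)** If for every $\varepsilon>0$ there is a continuous map from $X$ to a compact metric space of dimension at most $k$, with fibres of diameter less than $\varepsilon$, then $\dim X\le k$.
- **(D3)** If $\dim X<m$, then under any continuous map $[0,1]^m\to X$ some two opposite faces have intersecting images.
- **(D4)** If $\dim X\ge k$, then $X$ has positive $k$-dimensional Hausdorff measure.
- **(D5)** If $X\neq\emptyset$ and $\dim X=d<\infty$, the integral Čech cohomology group $H^d(X,B)$ is nonzero for some closed $B\subset X$. For $j>d$, $H^j(X,B)=0$ for all closed $B$.

The next lemma shows that $d_t$ limits both exact and discretized state augmentation.

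**Lemma 3.** *Let $1\le k\le d_t$ be an integer. There are $n$ and $w_1,\dots,w_m\in A^n$ such that*

$$Y=\{(J(pw_1),\dots,J(pw_m)):p\in A^t\}$$

*has dimension at least $k$. Consequently, there is $c>0$ such that the following hold for every $T\ge t+n$.*

1. *Every representation (1) with Lipschitz maps and $m_t\in\mathbb R^j$ has $j\ge k$.*
2. *Suppose histories $p\in A^t$ are assigned, in any way, to $N$ symbols, and the symbol and $w\in A^{T-t}$ determine $J(pw)$ to within $\varepsilon$. Then $N\ge c\varepsilon^{-k}$.*

**Proof.** Evaluation at a countable dense set of words embeds $S_t$ in $\mathbb R^{\mathbb N}$. By compactness, the fibres of the projection to the first $m$ coordinates have diameters tending uniformly to zero. So (D2) gives $Y$, and by (D4) its $k$-dimensional Hausdorff measure is positive. In the first case $Y$ is a Lipschitz image of a subset of $\mathbb R^j$, which forces $j\ge k$. In the second case $Y$ is covered by $N$ sets of diameter at most $2\varepsilon$ in the maximum norm. Hence $N(2\varepsilon)^k$ is at least the Hausdorff content of $Y$, which is positive. ∎

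## 3 Backward Separable Costs With A Bounded Augmented State

Let $I$ be a compact interval with nonempty interior $I^\circ$. Let $\phi:A\times I\to I$ be continuous and strictly increasing in its second argument. Write $\phi_a=\phi(a,\cdot)$, and $\Phi_p=\phi_{a_0}\cdots\phi_{a_{t-1}}$ for $p=a_0\cdots a_{t-1}$. Juxtaposition of maps denotes composition.

**Definition 4.** The map $\phi$ is **two-sided** if for every $z\in I^\circ$ there are $a,b\in A$ with $\phi_a(z)<z<\phi_b(z)$. If $z_0\in I^\circ$ and $\phi_e(z_0)=z_0$, we call $J(p)=\Phi_p(z_0)$ the **cost generated by $\phi$**.

This is the cost in Eqn. (2), and it satisfies Eqn. (3) with $g=\phi_e$. Two-sidedness is automatic under discounting. Indeed, if the $\phi_a$ are strict contractions without a common fixed point, we may take for $I$ the interval between their extreme fixed points.

**Lemma 5.** *Let $\phi$ be two-sided and $z\in I^\circ$.*

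1. *Some $\phi_a$ fixes $z$.*
2. *For each compact interval $D\subset I^\circ$ there is $m$ such that every $y\in D$ satisfies $\Phi_v(y)=z$ for some $v\in A^m$.*
3. *$S_t$ is homeomorphic to $\Sigma_t=\{\Phi_p:p\in A^t\}\subset C(I)$.*

**Proof.** The first claim follows because $A$ is connected. Hence, for $y\in I^\circ$, the set $\{\Phi_v(y):v\in A^*\}$ is a union of intervals containing $y$. If its supremum or infimum were in $I^\circ$, two-sidedness and continuity would carry one of its points past that value. So this set is $I^\circ$.

Choose words $v_-,v_+$ sending the left and right endpoints of $D$ to $z$. Pad them on the left to a common length $m$, using a letter that fixes $z$. Then $\Phi_{v_+}(y)\le z\le\Phi_{v_-}(y)$ on $D$, and connectedness of $A^m$ gives the second claim.

Finally, $\Phi\mapsto\Phi\circ J$ maps the compact set $\Sigma_t$ continuously onto $S_t$. It is injective because $J$ has range $I^\circ$. ∎

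### 3.1 Points That Survive Small Deformations

The following lemma is our form of the Gleason–Palais idea.

**Lemma 6.** *Let $X$ be a nonempty compact subset of a metric space $Z$, with $\dim X=d<\infty$. There are $f_0\in X$ and $\delta>0$ with the following property. Suppose a homotopy $h_s:X\to Z$, $s\in[0,1]$, starts at the inclusion, moves every point by less than $\delta$, and sweeps out a set of dimension at most $d$. Then $f_0\in h_1(X)$.*

**Proof.** By (D5) there is a nonzero class $\alpha\in H^d(X,B)$. By Zorn's lemma and continuity of Čech cohomology, there is a minimal closed $X_0\supset B$ such that $\alpha$ restricts to a nonzero class $\alpha_0\in H^d(X_0,B)$. Choose $f_0\in X_0\setminus B$ and $0<\delta\le\operatorname{dist}(f_0,B)$.

Let $X'$ be the swept set and suppose $f_0\notin h_1(X)$. The compact set $C=h_1(X)\cup\bigcup_s h_s(B)$ contains $B$ and misses $f_0$. By minimality, $\alpha_0$ vanishes on $(X_0\cap C,B)$. It therefore comes from a class in

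$$H^d(X_0,X_0\cap C)\cong H^d(X_0\cup C,C).$$

Since $H^{d+1}(X',X_0\cup C)=0$, that class extends to some $\beta\in H^d(X',C)$. Now $h_s$ is a homotopy of maps of pairs $(X_0,B)\to(X',C)$, and $h_1$ takes values in $C$. Hence $\alpha_0=h_0^*\beta=h_1^*\beta=0$, a contradiction. ∎

### 3.2 From A Pause In Dimension Growth To A Local Lie Group

Let $G_1$ be the group of translations of $\mathbb R$ and $G_2$ the group of increasing affine maps. Let $G_3=PSL_2(\mathbb R)$ be the group of orientation-preserving linear fractional maps of $\mathbb R\cup\{\infty\}$. The Lie algebra of $G_k$ is $\mathfrak g_k=\operatorname{span}\{y^j\partial_y:0\le j<k\}$. We need two known theorems.

**Theorem 7 (Lie; see [16, Ch. 2]).** *Consider a finite-dimensional Lie algebra of analytic vector fields on an interval, and a point at which they do not all vanish. In a suitable increasing analytic coordinate near that point, the algebra is $\mathfrak g_1$, $\mathfrak g_2$ or $\mathfrak g_3$.*

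**Theorem 8 (Goldbring [15]).** *If some neighborhood of the identity in a locally compact local group contains no nontrivial subgroup, then some neighborhood of the identity is a local Lie group.*

Extend each $\phi_a$ to a homeomorphism of $\mathbb R$ with slope one outside $I$, and extend $\Phi_p$ by composition. The increasing homeomorphisms of $\mathbb R$ that are translations near each of $\pm\infty$ form a topological group under uniform distance. The size $|\gamma|=\sup_z|\gamma(z)-z|$ satisfies $|\gamma^{-1}|=|\gamma|$ and $|\gamma\lambda|\le|\gamma|+|\lambda|$.

Fix $L\ge1$. A **box** is a set of the form

$$W=\{\Phi_{q_1}^{-1}\Phi_{p_1}\cdots\Phi_{q_m}^{-1}\Phi_{p_m}:\ p_i,q_i\in P_i\},$$

where $m$ is arbitrary and the sets $P_i\subset A^L$ are nonempty, compact and convex. It is a **$\delta$-box** if all its elements have size less than $\delta$. Let $N_L(\delta)$ be the union of all $\delta$-boxes. Boxes have the following properties.

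- **(B1)** A box contains the identity and is a continuous image of a compact convex parameter set. The inverse of a $\delta$-box is a $\delta$-box. The product of a $\delta$-box and a $\delta'$-box is a $(\delta+\delta')$-box.
- **(B2)** If $\phi$ is two-sided, then for all $z\in I^\circ$ and $\delta>0$ some element of $N_L(\delta)$ moves $z$. This holds because $p\mapsto\Phi_p(z)$ is nonconstant, and so is nonconstant on arbitrarily short segments.

**Definition 9.** An **$L$-chart of type $k$** at $z\in I^\circ$ is a continuous, strictly increasing real function $\rho$ near $z$ for which the following hold on a fixed open interval $O\ni z$.

1. For every identity neighborhood $\mathcal U\subset G_k$ there is $\delta>0$ such that each $\gamma\in N_L(\delta)$ equals $\rho^{-1}M\rho$ on $O$ for some $M\in\mathcal U$.
2. For every $\delta>0$, each $M\in G_k$ close enough to the identity arises in this way from some $\gamma\in N_L(\delta)$.

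Such a function is also an $L$-chart of type $k$ at every point of $O$.

**Proposition 10.** *Let $\phi$ be two-sided and $z\in I^\circ$. Let $X\subset C(I)$ be a nonempty compact set of strictly increasing maps $I\to I$, each having $z$ in the interior of its range. Suppose*

$$\dim\{\Phi_pf:p\in A^L,\ f\in X\}\le d:=\dim X<\infty.\tag{4}$$

*Then there is an $L$-chart at $z$ of some type $k\le\min\{3,d\}$.*

**Proof.** Write $N=N_L$. We show that small elements lie in a finite-dimensional compact set, that they are determined by their values on any subinterval, and that they form a locally compact local group.

**Part 1 of proof: confinement.** Let $f_0$ and $\delta_0$ be given by Lemma 6 for $X\subset C(I)$. Let $\gamma=\gamma_1\cdots\gamma_m$ belong to a $\delta_0$-box, with $\gamma_i=\Phi_{q_i}^{-1}\Phi_{p_i}$. Join the identity to $\gamma$ inside the box by moving the parameters linearly from $q_i$ to $p_i$, in the order $i=1,\dots,m$. Left composition with this path deforms $X$. During the $i$th leg the deformed set lies in

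$$\gamma_1\cdots\gamma_{i-1}\Phi_{q_i}^{-1}\{\Phi_pf:p\in A^L,\ f\in X\}.$$

This is a homeomorphic copy of the set in Eqn. (4). By (D1), the swept set has dimension at most $d$, so Lemma 6 gives $\gamma^{-1}f_0\in X$.

Put $K=f_0(I)$, and let a bar denote restriction to $K$. Since $N(\delta_0)$ is closed under inversion,

$$\bar\gamma\in Xf_0^{-1}\qquad\text{for all }\gamma\in N(\delta_0).\tag{5}$$

The set $Xf_0^{-1}\subset C(K)$ is compact and has dimension $d$.

**Part 2 of proof: an identity principle.** Put $m=d+1$ and $\delta_1=\delta_0/(6m)$. We claim that if $\gamma\in N(\delta_1)$ is the identity on a nondegenerate subinterval of $K$, then it is the identity on $K$.

Suppose not. Up to exchanging left and right, there is an interior point $b$ of $K$ such that $\gamma$ is the identity on some $[b-\eta,b]\subset K$, but on no right neighborhood of $b$. By (B1) and (B2), there is a path $\tau_s$ in a $\min\{\delta_1,\eta/2\}$-box with $\tau_0=\mathrm{id}$ and $\tau_1(b)>b$. Put

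$$b(s)=\tau_s^{-1}(b),\qquad \gamma_s=\tau_s^{-1}\gamma\tau_s\in N(3\delta_1).$$

Then $b(s)>b-\eta/2$. The map $\gamma_s$ is the identity on $[b-\eta/2,b(s)]$, but on no right neighborhood of $b(s)$.

Choose disjoint open intervals $D_1<\dots<D_m$ in $(b(1),b)$. Let $\sigma_j$ be the first time at which $b(s)$ reaches the midpoint of $D_j$, and choose $z_j\in D_j$ moved by $\gamma_{\sigma_j}$. For $s\in[0,\sigma_j]$, the map $\gamma_s$ fixes $z_1,\dots,z_{j-1}$. On the same range $s\mapsto\gamma_s(z_j)$ is nonconstant, since $\gamma_0$ fixes $z_j$.

Restrict $\gamma_s$ to a short subinterval of $[0,\sigma_j]$ at whose ends $\gamma_s(z_j)$ differs, and multiply on the left by the inverse of its initial element. This gives an arbitrarily small path $c_j:[0,1]\to N(6\delta_1)$ which starts at the identity, fixes $z_1,\dots,z_{j-1}$, and satisfies $c_j(1)(z_j)\ne z_j$. Choosing these paths in the order $j=m,\dots,1$, we arrange that

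$$\sum_{i<j}\max_s|c_i(s)|<\tfrac12\,|c_j(1)(z_j)-z_j|\qquad\text{for every }j.\tag{6}$$

Consider $c(s_1,\dots,s_m)=c_1(s_1)\cdots c_m(s_m)\in N(\delta_0)$. The factors with index greater than $j$ fix $z_j$. By Eqn. (6), the values of $c$ at $z_j$ on the face $s_j=0$ therefore differ from those on the face $s_j=1$. By Eqn. (5), $\bar c$ maps $[0,1]^m$ into a space of dimension $m-1$, and opposite faces have disjoint images. This contradicts (D3) and proves the claim.

It follows that *two elements of $N(\delta_1/2)$ that agree on a nondegenerate subinterval of $K$ agree on $K$.*

**Part 3 of proof: local compactness.** Fix a compact interval $K'$ in the interior of $K$, with $z$ in its interior. The largest dimension of $\bar W$ over all $\delta$-boxes $W$ is a nondecreasing integer function of $\delta$. By Eqn. (5) it is at most $d$ for $\delta\le\delta_0$. Choose $\delta_2\le\delta_1/4$, with $0<\delta_2<\operatorname{dist}(K',\partial K)$, such that this function has a constant value $\kappa$ on $(0,3\delta_2]$. We claim the following.

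> (∗) For each $0<\delta\le\delta_2$ there are a $\delta$-box $V$ and $\eta>0$ such that $\bar\gamma_1\in\bar V$ whenever $\gamma_s$ is a path in a $2\delta_2$-box with $\gamma_0=\mathrm{id}$ and $|\gamma_s|<\eta$ for all $s$.

Take a $(\delta/2)$-box $V_0$ with $\dim\bar V_0=\kappa$. Lemma 6, applied to $\bar V_0\subset C(K)$, gives a point $\bar\lambda$ with $\lambda\in V_0$ and a radius $\eta$. The homotopy $f\mapsto\gamma_sf$ keeps $\bar V_0$ inside the restriction of a $3\delta_2$-box, which has dimension at most $\kappa$. Hence $\lambda=\gamma_1\lambda'$ on $K$ for some $\lambda'\in V_0$. Thus $\gamma_1=\lambda\lambda'^{-1}$ on $K'$, and so on $K$ by Part 2. This proves (∗) with $V=V_0V_0^{-1}$.

Now fix the box $V$ given by (∗) for $\delta=\delta_2$, and put $\Gamma=\bar V$. This is a compact set of injective maps. Since boxes are path connected, $\bar N(\eta_0)\subset\Gamma$ for some $0<\eta_0\le\delta_2$.

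We show that $\bar N(\delta)$ is a neighborhood of the identity in $\Gamma$ for every $0<\delta\le\eta_0$. Otherwise, writing $\lambda(\theta)$ for the parametrization of $V$, there are $\theta_n\to\theta$ with $\bar\lambda(\theta_n)\to\mathrm{id}$ and $\bar\lambda(\theta_n)\notin\bar N(\delta)$. Then $\bar\lambda(\theta)=\mathrm{id}$. The paths

$$s\mapsto\lambda(\theta)^{-1}\lambda(\theta+s(\theta_n-\theta))$$

lie in the $2\delta_2$-box $V^{-1}V$, and their sizes tend uniformly to zero. By (∗), their endpoints restrict to elements of $\bar N(\delta)$ for large $n$. These endpoints agree with $\lambda(\theta_n)$ on $K'$, and hence on $K$. This is a contradiction. The sets $\bar N(\delta)$, $\delta\le\eta_0$, therefore form a neighborhood basis of the identity in $\Gamma$.

**Part 4 of proof: the Lie structure.** Let $\Lambda\subset\bar N(\eta_0/2)$ be an open neighborhood of the identity in $\Gamma$. For $\gamma,\lambda\in N(\eta_0/2)$, the restrictions of $\gamma\lambda$ and $\gamma^{-1}$ to $K$ lie in $\Gamma$. Their restrictions to $K'$ depend only on $\bar\gamma$ and $\bar\lambda$, and do so continuously. By Part 2 and compactness, restriction to $K'$ embeds $\Gamma$ in $C(K')$.

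Thus product and inverse are well defined and continuous on $\Lambda$, with values in $\Gamma$. Retaining them where their values lie in $\Lambda$ makes $\Lambda$ a locally compact local group. Its axioms hold because they hold after restriction to $K'$.

Suppose a subgroup of $\Lambda$ contains $\bar\gamma\ne\mathrm{id}$. Then $\bar\gamma$ moves some $y\in K'$. The sequence $\bar\gamma^n(y)$ is monotone and bounded, so it converges. Any limit point of $\bar\gamma^n$ in $\Gamma$ then takes the same value at $y$ and at $\bar\gamma(y)$, contrary to injectivity. By Theorem 8 we may shrink $\Lambda$ to a local Lie group.

The stabilizer of $z$ is a closed local subgroup, hence a local Lie subgroup. The orbit map sends a small transversal to this subgroup continuously and injectively into $\mathbb R$. So the stabilizer has codimension at most one, and by (B2) the codimension is exactly one. The orbit map therefore identifies a neighborhood of $z$ equivariantly with the one-dimensional local coset space.

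In the resulting coordinate the action is analytic and locally transitive. It is effective by Part 2. Theorem 7 identifies it with the local action of $G_k$, where $k=\dim\Lambda\le d$ by Eqn. (5). Since the sets $\bar N(\delta)$ form a neighborhood basis, this identification is an $L$-chart. ∎

We next compare charts at different points and for different word lengths.

**Lemma 11.** *Let $\rho$ be an $L$-chart of type $k$ at $\phi_a(z)$, and let $\rho'$ be an $L'$-chart of type $k'$ at $z$, with $L'>L$. Then $k\le k'$. If $k=k'$, then $h=\rho\phi_a\rho'^{-1}$ agrees near $\rho'(z)$ with an element of $G_{\max\{k,2\}}$. The same holds with the identity in place of $\phi_a$, provided $L'\ge L$.*

**Proof.** Prefixing a fixed letter to both $p$ and $q$ leaves $\Phi_q^{-1}\Phi_p$ unchanged, so $N_L(\delta)\subset N_{L+1}(\delta)$. Also

$$\phi_a^{-1}\Phi_q^{-1}\Phi_p\phi_a=\Phi_{qa}^{-1}\Phi_{pa}.$$

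Hence for each $\delta'>0$ there is $\delta>0$ with $\phi_a^{-1}N_L(\delta)\phi_a\subset N_{L'}(\delta')$. By Defn. 9, $M\mapsto h^{-1}Mh$ defines an injective continuous local homomorphism from $G_k$ to $G_{k'}$. Thus $k\le k'$.

Apply this homomorphism to the translations. It shows that $h^{-1}$ is locally a nonconstant trajectory of an analytic vector field, so $h$ is an analytic local diffeomorphism. If $k=k'$, then $h$ pulls $\mathfrak g_k$ back to itself. That is, $h^j/h'$ is a polynomial of degree less than $k$ for $0\le j<k$, where powers are pointwise.

For $k=1$ this makes $h$ affine. For $k=2$ it makes $h$ linear fractional with $1/h'$ of degree at most one, so $h$ is again affine. For $k=3$, both $h$ and $h^2$ are rational of degree at most two, so $h$ is linear fractional. The proof with the identity in place of $\phi_a$ is the same. ∎

### 3.3 Main Result: One, Two, Three Or Linear Growth

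**Theorem 12 (Classification).** *Let $J$ be generated by a continuous, strictly monotone, two-sided map $\phi$. Then either $\liminf_{t\to\infty}d_t/t>0$, or $d_\infty:=\sup_td_t\in\{1,2,3\}$.*

*The second alternative holds if and only if there are a local homeomorphism $\rho:I^\circ\to\mathbb R\cup\{\infty\}$ and a continuous map $M:A\to G_3$ such that*

$$\rho(\phi(a,z))=M(a)(\rho(z))\qquad\text{for all }a\in A,\ z\in I^\circ.\tag{7}$$

*In that case:*

1. *$d_\infty\le2$ if and only if one can take $\rho$ real-valued and $M(a)(y)=c(a)+\beta(a)y$.*
2. *$d_\infty=1$ if and only if, in addition, $\beta$ can be taken constant.*
3. *For every horizon, $J$ has a representation (1) with continuous maps and $m_t\in\mathbb R^{d_\infty}$.*

**Proof.** We first show that the normal forms bound $d_t$. We then derive a normal form from the assumption $\liminf d_t/t=0$.

**Part 1 of proof: sufficiency.** Suppose Eqn. (7) holds. Then $\rho\Phi_p=M(a_0)\cdots M(a_{t-1})\rho$. Choose $z_1,z_2,z_3\in I^\circ$ with distinct images under $\rho$. The three numbers $\Phi_p(z_i)$ determine the product of the $M(a_i)$, and hence $\rho\Phi_p$. They therefore determine $\Phi_p$, since two lifts through $\rho$ that agree at one point of an interval agree throughout.

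So evaluation embeds $\Sigma_t$ in $\mathbb R^3$. In the affine case two points suffice, and if $\beta$ is constant one point suffices. Transporting the update $\Phi_p\mapsto\Phi_p\phi_a$ through these embeddings gives a continuous representation (1).

**Part 2 of proof: charts exist.** Suppose $\liminf d_t/t=0$. Since $d_t$ is nondecreasing, it is always finite. Fix $z\in I^\circ$ and $L\ge1$. Let $\Sigma_n^z$ be the open subset of $\Sigma_n$ consisting of the maps with $z$ in the interior of their range. Left composition with a map $\phi_a$ fixing $z$ shows that $\Sigma_n^z$ is nonempty and that its dimension $D_n\le d_n$ is nondecreasing in $n$.

By Lemma 5 there is $m$ such that for every $q\in A^L$ some $v\in A^m$ satisfies $\Phi_{vq}(z)=z$. There is an $n$ with $D_{n+L+m}=D_n$, since otherwise $D_n$ would grow at least linearly. By (D1), $\Sigma_n^z$ contains a compact set $X$ of dimension $D_n$.

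For $q$ and $v$ as above, $\Phi_{vq}X\subset\Sigma^z_{n+L+m}$. By compactness, $\Phi_{vp}X\subset\Sigma^z_{n+L+m}$ for all $p$ in some compact neighborhood $P$ of $q$ in $A^L$. Left composition with $\Phi_v$ is an embedding, so

$$\dim\{\Phi_pf:p\in P,\ f\in X\}\le D_n .$$

Finitely many such $P$ cover $A^L$, and Eqn. (4) follows from (D1). Prop. 10 gives an $L$-chart at $z$ of type $k_L(z)\le\min\{3,d_\infty\}$.

**Part 3 of proof: the charts fit together.** By Lemma 11, $k_L(z)$ is well defined and nondecreasing in $L$. Its eventual value $k(z)$ satisfies $k(\phi_a(z))\le k(z)$. By Lemma 5 every point of $I^\circ$ can be sent to every other, so $k(z)$ is a constant $k\le\min\{3,d_\infty\}$.

Put $G=G_{\max\{k,2\}}$. By Lemma 11, the charts of type $k$ form an atlas of $I^\circ$ whose transition maps are locally in $G$, and in these charts each $\phi_a$ is locally in $G$. Continue one chart along the interval $I^\circ$, adjusting each successive chart by an element of $G$. This gives a local homeomorphism $\rho$ into $\mathbb R\cup\{\infty\}$, which is real-valued if $k\le2$.

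Near each point, $\rho\phi_a=M\rho$ for a unique $M\in G$. This element is locally constant on $I^\circ$, hence constant, which gives Eqn. (7). It depends continuously on $a$ because its values at three points do.

If $k=1$ and $b$ is close to $a$, Defn. 9 shows that $\phi_a^{-1}\phi_b$ is a translation in a chart. So the slope $\beta(a)$ is locally constant on $A$, hence constant.

In every case Part 1 now gives $d_\infty\le k$. Thus $d_\infty=k$, and all the assertions follow. ∎

### 3.4 Examples: Bounded And Unbounded Augmented States

Discounted sums have $d_\infty=1$. The time-invariant versions of the multiplicative and stochastically stopped costs of [1] have affine recursions, so two variables suffice for them. In the examples below the stage is a scalar $c$, and $I$ is the interval between the extreme fixed points.

**Example 1 (Continued fraction).** For $\phi(c,z)=c-1/z$, with $c\in[5/2,4]$ and $I=[2,2+\sqrt3]$, we have $d_\infty=3$.

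**Proof.** Eqn. (7) holds with $\rho(z)=z$. The matrix of $\Phi_{c_0c_1c_2}$, normalized to have determinant one and negative lower right entry, has $-c_1$, $1-c_0c_1$ and $c_1c_2-1$ among its entries. These determine $(c_0,c_1,c_2)$, so $d_3=3$. ∎

**Example 2 (Nested square root).** For $\phi(c,z)=\sqrt{c+z}$ with $c\in[1,3]$, we have $d_t=t$. This is the cost of [1, Sec. 4] with a continuum of stage values.

**Proof.** The inverse of $\Phi_p$ is the polynomial $(\cdots((y^2-c_0)^2-c_1)^2\cdots)^2-c_{t-1}$. Its coefficient of $y^{2^t-2}$ determines $c_0$, and induction determines the rest of $p$. So $\Sigma_t$ is homeomorphic to $A^t$. ∎

**Example 3 (Nonlinear discounting).** Let $\phi(c,z)=c+h(z)$ satisfy the hypotheses of Theorem 12. If $h$ fails to be analytic at even one point of $I^\circ$, then $d_t$ grows at least linearly. This applies to discounting gains and losses at different rates, such as $h(z)=\max\{0.8z,0.9z\}$ with $c\in[-1,1]$.

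**Proof.** Suppose Eqn. (7) holds and let $z\in I^\circ$. By two-sidedness, some interior $c$ has $\phi_c(z)=z$. Near $z$ we have $\phi_{c+s}\phi_c^{-1}(y)=y+s$, and so

$$\rho(y+s)=M(c+s)M(c)^{-1}\rho(y).$$

Thus $s\mapsto M(c+s)M(c)^{-1}$ is a continuous local one-parameter subgroup of $G_3$, and $\rho$ is locally a nonconstant trajectory of it. Hence $\rho$ is an analytic local diffeomorphism. Eqn. (7) then makes $h$ analytic on $I^\circ$. ∎

## 4 Comparison With State Augmentation For General Costs

A cost that is not backward separable may become so once a few variables are added to the state. The GBE can then be applied on the enlarged state. We now compare this hybrid method with full state augmentation.

**Definition 13.** The cost $J$ **admits a GBE with $r$ auxiliary variables** if, for every $T$, it can be written on $A^T$ as

$$J=\phi_0\big(a_0,\mu_0,\phi_1(a_1,\mu_1,\dots\phi_T(\mu_T)\dots)\big),\qquad \mu_{t+1}=\psi_t(a_t,\mu_t)\in\mathbb R^r.$$

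Here $\mu_0$ is fixed, the $\psi_t$ are continuous, and $\phi_0,\dots,\phi_{T-1}$ are nondecreasing in their last argument. All these maps may depend on $T$.

The case $r=0$ is monotone backward separability. If two histories $p,p'\in A^t$ give the same $\mu_t$, their residual costs on $A^{T-t}$ are nondecreasing functions of one common function. So there are no $w,w'\in A^{T-t}$ with

$$J(pw)<J(pw')\quad\text{and}\quad J(p'w)>J(p'w').\tag{8}$$

We call a time-invariant cost **analytic** if $e$ is interior to $A$, $J$ is real analytic on a neighborhood of each $A^T$, and $g$ is analytic with $g'>0$ on an open interval containing the range of $J$. In this section $g^j$ denotes the $j$-fold composition of $g$.

For $p$ interior to $A^t$ and $\xi\in\mathbb R^{\ell t}$, let $\partial_\xi J_p$ be the derivative of $J_p$ with respect to $p$ in the direction $\xi$. Define two vector spaces of functions on $A^*$:

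$$\mathcal T(p)=\{\partial_\xi J_p:\xi\in\mathbb R^{\ell t}\},\qquad \mathcal E(p)=\{F\in\mathcal T(p):dF\wedge dJ_p=0\text{ on every }A^n\}.$$

The space $\mathcal E(p)$ consists of the variations that, locally and to first order, change the costs of futures without changing their ranking.

**Lemma 14.** *Let $J$ be an analytic time-invariant cost.*

1. *$d_t=\max_p\dim\mathcal T(p)$, and the maximum is attained on a dense open set.*
2. *If $J$ admits a GBE with $r$ auxiliary variables, then $\dim\mathcal T(p)\le r+\dim\mathcal E(p)$.*
3. *Suppose $d_{j+t}=d_t=\dim\mathcal T(q)$, with $q$ interior to $A^t$. Near $e^jq$ there is an analytic map $\sigma$ into $A^t$ such that, for $p\in A^j$ near $e^j$ and $q'\in A^t$ near $q$,*
$$\sigma(e^jq')=q',\qquad J_{pq'}=g^j\circ J_{\sigma(pq')}.\tag{9}$$
4. *If $d_{t+1}=d_t$, then $d_s=d_t$ for all $s\ge t$.*

**Proof.** (1) The dimension of $\mathcal T(p)$ is the rank of the family of covectors $d_pJ(pw)$, $w\in A^*$. By analyticity its maximum $k$ is attained on a dense open set. Through a point of that set passes a $k$-cube on which $p\mapsto J_p$ is injective, so $d_t\ge k$. Conversely, every set $Y$ as in Lemma 3 is the image of an analytic map of rank at most $k$. By Sard's theorem [19, 3.4.3], such an image has Hausdorff dimension at most $k$. Lemma 3 and (D4) give $d_t\le k$.

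(2) An element of $\mathcal T(p)$ that is constant on the level sets of $J_p$ belongs to $\mathcal E(p)$. Suppose $\mathcal E(p)$ has codimension greater than $r$ in $\mathcal T(p)$. Then there are $r+1$ ties $J(pw_i)=J(pw_i')$ for which

$$p'\mapsto\big(J(p'w_i)-J(p'w_i')\big)_{i=0}^r$$

is a submersion at $p$. Pad these words to a common length $n$, and take $T=t+n$. The submersion has a continuous section $y\mapsto p(y)$ over a small sphere about $0\in\mathbb R^{r+1}$. By the Borsuk–Ulam theorem, there is $y$ for which $p(y)$ and $p(-y)$ give the same $\mu_t\in\mathbb R^r$. A nonzero coordinate of $y$ then produces the reversal in Eqn. (8), which is impossible.

(3) Choose $d_t$ words $w_i$ such that $\pi(q')=(g^j(J(q'w_i)))_i$ is a submersion at $q$. Put $\Pi(pq')=(J(pq'w_i))_i$. Since $\Pi(e^jq')=\pi(q')$, the map $\Pi$ is a submersion at $e^jq$. Its rank is the largest possible, $d_{j+t}$. Hence, in a fixed neighborhood in which the fibres of $\Pi$ are connected, the residual cost is constant on those fibres. Complete $\pi$ to analytic coordinates $(\pi,\chi)$ near $q$. Define $\sigma$ by $\pi(\sigma(pq'))=\Pi(pq')$ and $\chi(\sigma(pq'))=\chi(q')$. Then Eqn. (9) holds.

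(4) Apply (3) with $j=1$. For every $a\in A$ we obtain $J_{pq'a}=g\circ J_{\sigma(pq')a}$. So $\dim\mathcal T\le d_{t+1}$ on an open subset of $A^{t+2}$, and (1) gives $d_{t+2}=d_{t+1}$. The claim follows by induction. ∎

**Theorem 15 (The saving is at most three or unbounded).** *Let $J$ be an analytic time-invariant cost that admits a GBE with $r$ auxiliary variables. Then either*

$$d_t\le r+3\ \text{ for all }t,\qquad\text{or}\qquad d_t\ge t\ \text{ for all }t .$$

*In particular, $d_t$ is bounded if and only if $d_{r+4}\le r+3$.*

**Proof.** If $d_{t+1}>d_t$ for every $t$, then $d_t\ge t$. Otherwise, by Lemma 14, there is $t\ge1$ such that $d_s=d$ for all $s\ge t$. We may assume $d\ge1$, so that $J$ and $J_{e^t}=g^t\circ J$ are nonconstant.

Let $\Omega$ be the set of interior points $p\in A^t$ at which $J_p$ is nonconstant, $\dim\mathcal T(p)=d$, and the codimension of $\mathcal E(p)$ in $\mathcal T(p)$ is maximal. This codimension is the rank of $\xi\mapsto d(\partial_\xi J_p)\wedge dJ_p$, which depends analytically on $p$. Thus $\Omega$ is open and dense, and $\dim\mathcal E(p)$ has a constant value $m$ on it. By Lemma 14 it suffices to prove $m\le3$.

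**Part 1 of proof: vector fields on the cost axis.** Call an interior word $w\in A^n$ *regular* for a history $p$ if $dJ_p(w)\ne0$. Near such a word, each $F\in\mathcal E(p)$ equals $Y\circ J_p$ for a unique analytic germ $Y$ at $J(pw)$. Each $we^j$ is also regular, and restriction shows that the same germ represents $F$ near $we^j$. Hence $Y=0$ forces $F=0$ on all of $A^*$.

Let $E(p,w)$ be the resulting space of germs, regarded as vector fields $Y(z)\partial_z$. It has the same dimension as $\mathcal E(p)$.

**Part 2 of proof: the fields do not depend on the history.** Fix $q\in\Omega$ and a word $w$ regular for $q$. Take $\sigma$ from Eqn. (9) with $j=t$. Since $\Omega$ is dense, we may fix $p\in\Omega$ so close to $e^t$ that the following hold for $q'$ near $q$: the map $q'\mapsto\sigma(pq')$ is a local diffeomorphism into $\Omega$, and $w$ is regular for $\sigma(pq')$. Then $w$ is regular for $pq'$, and $q'w$ is regular for $p$. We have

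$$E(p,q'w)\ \subset\ E(pq',w)\ =\ (g^t)_*E(\sigma(pq'),w).\tag{10}$$

The inclusion holds because a variation of $p$ is also a variation of $pq'$. The equality follows by differentiating Eqn. (9), since $\sigma$ is a submersion. The first and last spaces in Eqn. (10) both have dimension $m$, so they coincide.

As $q'$ varies near $q$, the first space consists of the germs of one fixed space of analytic vector fields, namely those representing $\mathcal E(p)$ near $qw$. Pull this space back by $g^t$. We obtain a nonempty open set $\Omega'\subset\Omega$, an open interval $D$, and an $m$-dimensional space $\mathfrak e$ of analytic vector fields on $D$, with the following property. For every $v\in\Omega'$, the word $w$ is regular for $v$, $J(vw)\in D$, and $E(v,w)$ consists of the germs of $\mathfrak e$.

**Part 3 of proof: $\mathfrak e$ is a Lie algebra.** Fix $v_0\in\Omega'$. For $Y\in\mathfrak e$ and $v$ near $v_0$, there is a vector $\xi_Y(v)$ such that

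$$\partial_{\xi_Y(v)}J_v(w')=Y(J_v(w'))\tag{11}$$

for $w'$ near $we^j$, for every $j$. By analytic continuation, Eqn. (11) holds on any ball about $we^j$ that $J_v$ maps into $D$.

The vector $\xi_Y(v)$ can be chosen analytically in $v$. Indeed, for large $j$, analyticity gives $d$ words $w'$ arbitrarily close to $we^j$ whose covectors $d_vJ(vw')$ are independent at $v_0$. Solve Eqn. (11) analytically for these words. Their covectors span all the others near $v_0$, so this solution satisfies Eqn. (11) in full.

For $Y,Z\in\mathfrak e$, differentiating Eqn. (11) in $v$ gives

$$\partial_{[\xi_Y,\xi_Z](v_0)}J_{v_0}=(YZ'-ZY')\circ J_{v_0}$$

near every $we^j$. By analyticity the left side belongs to $\mathcal E(v_0)$. Hence $YZ'-ZY'\in\mathfrak e$. So $\mathfrak e$ is a finite-dimensional Lie algebra of analytic vector fields on an interval, and Theorem 7 gives $m\le3$. ∎

**Example 4 (The bound is attained for every $r$).** For each $r$ there is an analytic time-invariant cost that admits a GBE with $r$ auxiliary variables and has $\max_td_t=r+3$.

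**Proof.** Example 1 covers $r=0$. For $r\ge1$, let a stage be a pair $(\alpha,v)$, with $\alpha$ in a small cube about $0\in\mathbb R^3$ and $|v|\le1/2$. Let $\alpha\mapsto M_\alpha$ be an analytic chart of $G_3$ with $M_0(z)=z/2$. We take the cube so small that every $M_\alpha$ maps $[-2,2]$ into $[-3/2,3/2]$. Put

$$J=f_0\circ\dots\circ f_{T-1}(0),\qquad f_s(z)=M_{\alpha_s}(z+v_sv_{s-r}),$$

where $v_s=0$ for $s<0$. Eqn. (3) holds with $e=(0,0)$ and $g(z)=z/2$. The last $r$ values of $v$ serve as auxiliary variables. A residual cost depends analytically on these values and on one element of $G_3$, so $d_t\le r+3$.

At time $r$, the futures with $v\equiv0$ determine $M_{\alpha_0}\cdots M_{\alpha_{r-1}}$. The futures with a single nonzero $v$ then determine $v_0,\dots,v_{r-1}$. Hence $S_r$ contains a cube of dimension $r+3$. ∎

**Remark 16.** For analytic costs, the first conclusion of Lemma 3 holds, for all large $T$, with continuous updates and an arbitrary output map. The cube in the proof of Lemma 14(1) is separated by finitely many futures. So $m_t$ is injective on it, and invariance of domain applies.

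## 5 Application: Controller Memory Under Noise

In a deterministic MSOP with a backward separable cost, the controller obtained from the GBE needs no memory of the past. Suppose instead that the stages are random and that we minimize $\mathbb E[J]$. A representation (1) turns this into a terminal cost problem. We show that all but two of the $d_t$ dimensions can then be necessary, with no continuity assumption on the controller.

**Proposition 17.** *Let $J$ be a time-invariant cost and let $3\le k\le d_t$ be an integer. There are a constant $c>0$ and a finite-horizon stochastic control problem with objective $\mathbb E[J]$ such that the following hold. The first $t$ stages are random and uncontrolled. One binary decision is made at time $t$, after an observation independent of those stages. Every controller that retains only one of $N$ symbols about the first $t$ stages has expected cost at least $cN^{-2/(k-2)}$ above the optimum.*

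**Proof.** Take $w_1,\dots,w_m$ and $Y$ from Lemma 3. The points of $Y$ with all coordinates equal form a set of dimension at most one. The rest of $Y$ is a countable union of compact sets, on each of which two fixed coordinates are the minimum and the maximum and stay a positive distance apart. By (D1), one such set $Y'$ has dimension at least $k$. Relabel so that $y_1\le y_i\le y_2$ and $y_2-y_1\ge\Delta>0$ on $Y'$.

Put $\hat y_i=(y_i-y_1)/(y_2-y_1)$, and let $\hat Y\subset[0,1]^m$ be the set of resulting vectors. Since $Y'$ embeds in $\hat Y\times\mathbb R^2$, we have $\dim\hat Y\ge s:=k-2$. By (D4) and Frostman's lemma [20, Thm. 8.8], $\hat Y$ carries a probability measure that gives mass at most $C\varepsilon^s$ to every ball of radius $\varepsilon$. Lift it to a probability measure on the compact set of histories lying over $Y'$, and draw the first $t$ stages from this lift.

At time $t$ the controller observes independent uniform variables $i\in\{1,\dots,m\}$ and $\theta\in[0,1]$. It chooses between the future $w_i$ and a lottery that gives $w_2$ with probability $\theta$ and $w_1$ otherwise. Given the history, the two expected costs differ by $(y_2-y_1)(\hat y_i-\theta)$. Relative to a controller with full memory, the first choice loses at least $\Delta(\hat y_i-\theta)^+$, and the second at least $\Delta(\theta-\hat y_i)^+$.

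Let $\bar y$ be the conditional mean of $\hat y$ given the retained symbol. The conditional expectation of these lower bounds is minimized by choosing $w_i$ exactly when $\theta\ge\bar y_i$. Integrating over $\theta$ and $i$, the expected loss is at least

$$\frac{\Delta}{2m}\,\mathbb E\|\hat y-\bar y\|_2^2 .$$

The vector $\bar y$ takes at most $N$ values. The balls of radius $(2CN)^{-1/s}$ about these values have total mass at most $1/2$. The loss is therefore at least $\frac{\Delta}{4m}(2CN)^{-2/s}$. ∎

For the costs of Theorem 12 this gives two regimes. If Eqn. (7) holds, three added variables turn the objective into a terminal cost for every horizon. If it fails, there is $\kappa>0$ such that, for every large $t$, some stochastic problem requires at least of order $\varepsilon^{-\kappa t}$ memory states for accuracy $\varepsilon$ as $\varepsilon\to0$.

## 6 Conclusion

For continuous, strictly monotone, two-sided recursions, a horizon-independent augmented state exists exactly when the recursion is linear fractional in some scale. Its dimension is then at most three, and otherwise it grows at least linearly in time. For every analytic time-invariant cost, the saving of the GBE over state augmentation is likewise at most three dimensions or unbounded. Under noise, the unbounded case forces a memory that grows with time. The classification uses strict monotonicity and a connected set of stage values, so it does not cover recursions with flat pieces, such as the pointwise maximum, or finite sets of stages.
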